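# Rational realizations of recurrent neural networks with arbitrary input sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when continuous-time recurrent neural networks (RNNs) with a non-constant, analytic, globally Lipschitz activation function can be realized by rational systems. We require the realization to be proper: its state is analytic in the switching times, and no denominator vanishes identically on its reachable set. The known embedding theorems assume finitely many input values. For an arbitrary set of at least two input values, we give a necessary and sufficient condition. For a finite set, the activation must satisfy an algebraic differential equation. For an infinite set that generates a finitely generated additive group, it must also have a rational addition theorem of some order. For every other set, that order must be one. If the condition holds, every network has a proper rational realization. If it fails, almost none has. We also determine the worst-case dimension of the realization up to one state.

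## I. Introduction

A recurrent neural network is a non-linear control system. When its input-output map can be produced by a rational system, its realization theory can be studied with commutative algebra.

Defourneau and Petreczky [1] obtained such a rational system under two hypotheses: the activation $\sigma$ is an analytic, globally Lipschitz solution of an algebraic differential equation, and the set $\mathcal U$ of input values is finite. Gonzalez, Defourneau, Hajri and Petreczky [2] gave polynomial embeddings when $\sigma'=P(\sigma)$, also for LSTM networks, again for finite $\mathcal U$. Both constructions introduce new states for each input value. This leaves three questions:

1. Which activations allow infinitely many input values?
2. Does the answer depend on the infinite set?
3. How many states are needed?

We answer them for non-constant, analytic, globally Lipschitz activations, input sets with at least two elements, and proper realizations (Definition 1). The conditions in the table are defined in Section III. Each listed activation also satisfies the conditions in the rows above it.

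| Input set $\mathcal U$ | Necessary and sufficient condition | Activations |
|---|---|---|
| finite | differential equation $(D)$ | arctan, softplus, GELU |
| infinite, in a finitely generated group | addition theorem $(T_s)$ for some $s$ | Gaussian |
| any other set | addition theorem $(T_1)$ | tanh, sigmoid, SiLU, Mish |

- When the condition holds, every network with $n$ neurons has a proper realization with at most $n\delta+1$ states, where $\delta$ is a transcendence degree depending only on $\sigma$ and $\mathcal U$. Some networks need at least $n\delta$ states.
- When it fails, almost no network has a proper realization of any dimension.
- The three classes of activations are distinct. In particular, all Gaussian networks have proper realizations for one countable dense subset of $[0,1]$, and almost none has for another.

To our knowledge, this classification is new. It builds on the following work. Němcová and van Schuppen [3] characterized rational realizability by finite generation of the observation field. Addition theorems of order one go back to Weierstrass and Painlevé [4], [5], and we claim nothing new about which functions have them. Our use of parallelepipeds, and the tower of extensions in Lemma 7, are modelled on the ergodic theory of Host and Kra [6]. The link between rational dependence on constants and strongly normal extensions is classical; see Nishioka [7]. Li and Scanlon [8] study the related question of which difference equations are compatible with a differential equation.

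Section II gives the definitions. Section III states the main theorem and treats examples. Section IV applies it to existence and minimality of RNN realizations. The proofs are in the Appendix.

## II. Basic definitions

### A. Preliminaries

Let $\mathcal M(z_1,\dots,z_k)$ be the fraction field of the complex-valued real-analytic functions on $\mathbb R^k$, and put $\mathcal M=\mathcal M(z)$. Its subfields are always assumed to contain $\mathbb C$. Products of fields denote composita. "Finitely generated" means finitely generated as a field over $\mathbb C$, or over $\mathbb R$ for real fields. This property passes to subfields.

For $f\in\mathcal M$, let $\mathbb C\langle f\rangle=\mathbb C(f,f',f'',\dots)$. We call $f$ *differentially algebraic* if it satisfies a non-zero polynomial differential equation with constant coefficients. Equivalently, $\mathbb C\langle f\rangle$ is finitely generated. Its transcendence degree is the *order* of $f$.

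We write $T_tf=f_t=f(\cdot+t)$. For a field $F\subset\mathcal M$ and $S\subset\mathbb R$, put $F_t=T_tF$ and $F_S=\prod_{t\in S}F_t$. The field $F$ is *invariant* if $F_t=F$ for all $t$. Finally, $[s]=\{1,\dots,s\}$ and $h_I=\sum_{i\in I}h_i$. "Null" and "almost every" refer to Lebesgue measure.

### B. Recurrent neural networks

Fix an analytic, globally Lipschitz $\sigma:\mathbb R\to\mathbb R$ and a non-empty set $\mathcal U\subset\mathbb R^m$. An *RNN* with $n$ neurons and $q$ outputs is a system

$$\dot x=\vec\sigma(Ax+Bu),\qquad x(0)=x_0,\qquad y=Cx,$$

where $\vec\sigma$ applies $\sigma$ to each coordinate. Its *parameters* are $(A,B,C,x_0)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}\times\mathbb R^{q\times n}\times\mathbb R^n$. We write $b_j$ for the $j$th row of $B$. Inputs are piecewise constant with values in $\mathcal U$. The input-output map is $p:u\mapsto y$.

Let $\mathcal A$ be the algebra of real-valued maps $(u,t)\mapsto\varphi(u)(t)$ with two properties:

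- $\varphi(u)(t)$ depends only on the restriction of $u$ to $[0,t[$.
- If $u$ takes the values $\alpha_1,\dots,\alpha_l$ for the durations $t_1,\dots,t_l$, then $\varphi(u)(t_1+\dots+t_l)$ is analytic on $[0,\infty[^l$.

This is an integral domain: two non-zero elements both give non-zero analytic functions on the concatenation of suitable sequences of input values.

For $\alpha\in\mathcal U$, define the derivation $D_\alpha$ of $\mathcal A$ by continuing the input with the value $\alpha$ and taking the right derivative in time. The states and outputs of an RNN belong to $\mathcal A$. The *observation field* $\mathcal Q_{obs}(p)$ is the subfield of $\operatorname{Frac}\mathcal A$ generated over $\mathbb R$ by the components $p_k$ and all their iterated derivatives.

### C. Rational systems

As in [1], a *rational system* of dimension $d$ has the form

$$\dot\upsilon_i=\frac{P_{i,u(t)}(\upsilon)}{Q_{i,u(t)}(\upsilon)}\quad(1\le i\le d),\qquad \upsilon(0)=\upsilon_0,\qquad y_k=\frac{P^0_k(\upsilon)}{Q^0_k(\upsilon)}.$$

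The real polynomials $P_{i,\alpha},Q_{i,\alpha}$, and their degrees, may depend on $\alpha$ in any way.

**Definition 1.** This system is a *proper realization* of $p$ if there are $\upsilon_1,\dots,\upsilon_d\in\mathcal A$, with initial value $\upsilon_0$, such that

$$Q_{i,\alpha}(\upsilon)\,D_\alpha\upsilon_i=P_{i,\alpha}(\upsilon),\qquad Q^0_k(\upsilon)\,p_k=P^0_k(\upsilon)$$

for all $i,\alpha,k$, and none of $Q_{i,\alpha}(\upsilon)$, $Q^0_k(\upsilon)$ is the zero element of $\mathcal A$.

**Remark 1.** Every proper realization is a realization in the sense of [1], where only the equations with cleared denominators are imposed. Some further requirement is needed, since $\dot\upsilon=0$, $\upsilon(0)=0$, $y\upsilon=\upsilon$ is satisfied by any output.

Every realization whose denominators never vanish on its reachable set is proper, so our negative results cover those realizations. One cannot demand this stronger property in general. For $\sigma(z)=\sin z/z$, the network $\dot x_1=\sigma(0)$, $\dot x_2=\sigma(x_1)$, $y=x_2$, $x_0=0$ has $y^{(2k+1)}(0)=(-1)^k/(2k+1)$. If the denominators of a rational system are non-zero at $\upsilon_0$, its output derivatives at $0$ under a constant input lie in a finitely generated subring of $\mathbb R$. Such a ring inverts only finitely many primes.

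The next lemma is the criterion of [3], adapted to Definition 1.

**Lemma 1.** *The input-output map $p$ of an RNN has a proper realization if and only if $\mathcal Q_{obs}(p)$ is finitely generated. The least dimension of such a realization is $\tau$ or $\tau+1$, where $\tau=\operatorname{trdeg}\mathcal Q_{obs}(p)$.*

## III. Embedding of recurrent neural networks into rational systems

We use two assumptions on a function $f\in\mathcal M$. The first is Assumption $(A2)$ of [1].

**Assumption $(D)$.** The function $f$ is differentially algebraic.

**Assumption $(T_s)$: addition theorem of order $s\ge1$.** Assumption $(D)$ holds and, with $F=\mathbb C\langle f\rangle$,

$$f_{h_1+\dots+h_s}\in\prod_{I\subsetneq[s]}F_{h_I}\qquad\text{for all }h\in\mathbb R^s.\tag{1}$$

Thus $(T_1)$ says that each translate of $f$ is a rational function of $f$ and its derivatives. In general, the translate at one vertex of a parallelepiped is a rational function of the translates at the other vertices and their derivatives.

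Let $\mathcal Z_s$ be the set of functions satisfying $(T_s)$, and let $\mathcal Z_0=\mathbb C$.

**Lemma 2.** *A differentially algebraic $f$ belongs to $\mathcal Z_s$, $s\geq1$, if and only if $f(z_0+\dots+z_s)$ is a rational expression in elements of $\mathcal M(z_0,\dots,z_s)$, each independent of at least one variable. The sets $\mathcal Z_0\subset\mathcal Z_1\subset\cdots$ are invariant differential fields.*

Let $\langle\mathcal U\rangle$ be the additive group generated by $\mathcal U$.

**Definition 2.** The pair $(\sigma,\mathcal U)$ is *compatible* if one of the following holds:

1. $\mathcal U$ is finite and $\sigma$ satisfies $(D)$.
2. $\langle\mathcal U\rangle$ is finitely generated and $\sigma$ satisfies $(T_s)$ for some $s$.
3. $\sigma$ satisfies $(T_1)$.

With $F=\mathbb C\langle\sigma\rangle$, define

$$\delta=\sup_b\ \operatorname{trdeg}_{\mathbb C}\big(\mathbb C(z)F_{b\,\mathcal U}\big),$$

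where $b$ runs over row vectors in $\mathbb R^m$.

**Theorem 1 (Embedding theorem for arbitrary input sets).** *Let $\sigma$ be non-constant, analytic and globally Lipschitz. Let $\mathcal U\subset\mathbb R^m$ have at least two elements, and let $n,q\ge1$.*

*(a) If $(\sigma,\mathcal U)$ is compatible, every RNN with $n$ neurons has a proper realization of dimension at most $n\delta+1$. If $N$ is the order of $\sigma$, then in the three cases of Definition 2, respectively,*

$$\delta\le1+N|\mathcal U|,\qquad \delta\le1+N\binom{r+s-1}{s-1},\qquad \delta\le1+N,\tag{2}$$

*where $r$ is the rank of the group generated by the differences of elements of $\mathcal U$.*

*(b) If $(\sigma,\mathcal U)$ is not compatible, the RNNs with $n$ neurons and $q$ outputs that have a proper realization form a null set of parameters.*

*(c) If $(\sigma,\mathcal U)$ is compatible and $q\ge n$, then for almost every RNN with $n$ neurons and $q$ outputs, every proper realization has dimension at least $n\delta$.*

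**Remark 2.** The proof of (a) also works for constant $\sigma$ and for $|\mathcal U|=1$. Its first case therefore contains the embedding theorem of [1]. The other two cases are useful for finite $\mathcal U$ as well. For a regular grid in $\mathbb R^m$ we have $r\le m$, so under $(T_s)$ the dimension is bounded independently of the number of grid points.

Theorem 1 rests on the following statement about functions of one variable.

**Theorem 2.** *Let $F=\mathbb C\langle\sigma\rangle$. If $(\sigma,\mathcal U)$ is compatible, then $F_{b\,\mathcal U}$ is finitely generated for every $b$, and (2) holds. Otherwise, the set of $b$ for which $F_{b\,\mathcal U}$ is finitely generated is null.*

The next lemma gives a simple test for excluding infinite input sets.

**Lemma 3.** *If $\sigma$ satisfies $(T_s)$ for some $s$, it extends to a meromorphic function on $\mathbb C$.*

**Example 1 (Any input set).** The field $\mathbb C(z,e^z)$ lies in $\mathcal Z_1$ by Lemma 2. It contains tanh, the sigmoid, the SiLU $z/(1+e^{-z})$, and the Mish function $z\tanh\log(1+e^z)$. For these four activations, the states $x_j$ and $e^{(Ax)_j}$ give a realization of dimension $2n$ whose denominators never vanish on the reachable set.

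**Example 2 (The input set matters).** The Gaussian $\sigma(z)=e^{-z^2}$ satisfies $(T_2)$, because

$$\sigma(z+h_1+h_2)\,\sigma(z)=e^{-2h_1h_2}\,\sigma(z+h_1)\,\sigma(z+h_2).$$

Exponentials of polynomials that are $\mathbb Q$-linearly independent modulo constants are algebraically independent over $\mathbb C(z)$ [11]. Hence $(T_1)$ fails, and $\delta=r+2$ when $\langle\mathcal U\rangle$ is finitely generated.

Every Gaussian RNN therefore has a proper realization when $\mathcal U=\mathbb Z$, or when $\mathcal U$ is the set of fractional parts of the numbers $k\sqrt2$, $k\in\mathbb Z$. Almost none has one when $\mathcal U=\mathbb Q\cap[0,1]$.

**Example 3 (Only finite input sets).** The functions $\arctan z$, $\log(1+e^z)$ and $z/\sqrt{1+z^2}$ satisfy $(D)$. By Lemma 3 they satisfy no $(T_s)$.

The same conclusion holds for the Gaussian distribution function $\Phi$ and the GELU $z\Phi(z)$, although they are entire. This is proved at the end of the Appendix.

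## IV. Application: existence and minimality of RNN realizations

The proof of Theorem 1(a) also extends the necessary condition for realizability in [1] to infinite input sets.

**Corollary 1.** *Let $(\sigma,\mathcal U)$ be compatible. If an RNN with $n$ neurons realizes $p$, then $\mathcal Q_{obs}(p)$ is finitely generated and has transcendence degree at most $n\delta$. If this degree exceeds $(n-1)\delta$, no RNN with activation $\sigma$ and fewer neurons realizes $p$.*

## V. Conclusions

For non-constant, analytic, globally Lipschitz activations, proper rational realizability separates input sets with at least two elements into three classes. Each class corresponds to an explicit functional condition on the activation.

We have not listed the functions satisfying $(T_s)$ for $s\ge2$. We also make no claim that the solutions of a realization are unique at zeros of its denominators.

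## Appendix: Proofs

### A. Results used

All fields have characteristic zero.

**(F1)** [9, Ch. II] Let a field $\Omega$ carry commuting derivations with common constants $\Omega_0$. A subfield $L$ stable under them is linearly disjoint from $\Omega_0$ over $L\cap\Omega_0$. For one derivation, finitely many elements are linearly dependent over $\Omega_0$ exactly when their Wronskian vanishes.

**(F2)** (Ostrowski; see [11].) Suppose $g_1,\dots,g_k$ lie in a differential extension of $K$ without new constants, and $g_i'\in K$. If they are algebraically dependent over $K$, a non-trivial linear combination of them with constant coefficients lies in $K$.

**(F3)** [9, Ch. VI], [10] A finitely generated differential extension $L/K$, both fields having constants $\mathbb C$, is *strongly normal* if $\varphi(L)\Omega_0=L\Omega_0$ for every differential $K$-embedding $\varphi$ of $L$ into a differential extension $\Omega$ of $L$. Here $\Omega_0$ denotes the constants of $\Omega$. In that case:

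- $\operatorname{Gal}(L/K)$ is a complex algebraic group, and this structure is preserved by $\mathbb C$-linear differential isomorphisms of extensions.
- Closed subgroups correspond to intermediate differential fields. Normal closed subgroups correspond to strongly normal subextensions, and restriction is the quotient morphism.
- If the group is $\mathbb G_a$, then $L=K(g)$ with $g'\in K$. For any $g\in L$ with $g'\in K$, the map $\varphi\mapsto\varphi g-g$ is a morphism to $\mathbb G_a$.

A finite compositum of strongly normal extensions without new constants is strongly normal.

**(F4)** [12, Ch. VII] An exact sequence $0\to H_0\to H\to H_1\to0$ of commutative complex algebraic groups gives an exact sequence of vector spaces

$$\operatorname{Hom}(H,\mathbb G_a)\to\operatorname{Hom}(H_0,\mathbb G_a)\to\operatorname{Ext}(H_1,\mathbb G_a).$$

The last space is finite-dimensional.

**(F5)** (Mal'cev; see [13, Ch. 2].) An abelian group of automorphisms of a finitely generated abelian group is finitely generated.

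### B. Specialization

For a non-constant affine function $\ell$ and a field $F\subset\mathcal M$, write $F[\ell]$ for the field $\{f\circ\ell:f\in F\}$.

Let $w$ be one variable and $v$ the others. Laurent expansion at $w=c$ embeds $\mathcal M(v,w)$ into $\mathcal M(v)((w-c))$ and commutes with derivatives. The functions whose coefficients all lie in a given subfield $E\subset\mathcal M(v)$ form a field. It therefore suffices to check this property on generators.

If $F$ is a differential field, the coefficients of elements of $F[\ell]$ lie in $F[\ell|_{w=c}]$, or in $\mathbb C$ if $\ell|_{w=c}$ is constant. *Specializing* a relation at $w=c$ means expanding it and taking the constant coefficient. Thus it is legitimate even when a denominator vanishes identically on $w=c$.

**Lemma 4 (Elimination).** *Let $\mathcal B\subset\mathcal M(v,w)$ be a field and let $a\in\mathcal B\,\mathcal M(v)$. If the coefficients at $w=c$ of $a$ and of all elements of $\mathcal B$ lie in a field $E\subset\mathcal M(v)$, then $a\in\mathcal BE$.*

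*Proof.* There are $\beta_i\in\mathcal B$, linearly independent over $\mathcal M(v)$, and a non-trivial relation $a\sum c_i\beta_i=\sum d_i\beta_i$ with $c_i,d_i\in\mathcal M(v)$. Comparing Laurent coefficients gives a homogeneous linear system for $(c_i,d_i)$ with coefficients in $E$. It has a non-zero solution over $E$. For this solution, independence of the $\beta_i$ forces $\sum c_i\beta_i\ne0$. ∎

**Lemma 5 (Propagation).** *Let $F\subset\mathcal M$ be a finitely generated differential field, let $f\in\mathcal M$, and let $\ell_0,\dots,\ell_k$ be linear forms on $\mathbb R^m$. The following are equivalent:*

1. *$f_{\ell_0(b)}\in\prod_{i=1}^kF_{\ell_i(b)}$ for all $b$ in some non-null set.*
2. *$f(z+\ell_0(b))\in\mathcal M(b)\prod_{i=1}^kF[z+\ell_i(b)]$ inside $\mathcal M(z,b)$.*
3. *The membership in 1 holds for every $b$.*

*Proof.* Specialization gives $2\Rightarrow3$, and $3\Rightarrow1$ is clear.

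Assume 1 and put $a=f(z+\ell_0(b))$. For each $b$ in the given set, there is a finite list of monomials $\beta_1,\dots,\beta_l$ in the shifted generators of $F$ with the following property. At this $b$, the $\beta_i$ are linearly independent over $\mathbb C$, while the $2l$ functions $\beta_i,a\beta_i$ are dependent.

There are countably many lists, so one list works on a non-null set. The $z$-Wronskian of the $2l$ functions then vanishes identically in $(z,b)$, and that of the $\beta_i$ does not. The constants of $\partial_z$ are $\mathcal M(b)$, so (F1) gives 2. ∎

### C. Addition theorems

*Proof of Lemma 2.* Put $F=\mathbb C\langle f\rangle$ and $a=f(z+h_{[s]})$. By Lemma 5, condition (1) is equivalent to

$$a\in\mathcal M(h)\prod_{I\subsetneq[s]}F[z+h_I].\tag{3}$$

Each factor omits a variable, which proves one implication.

For the converse, let $M_i\subset\mathcal M(z,h)$ consist of the functions independent of $h_i$. For $0\le j\le s$, put

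$$X_j=\prod_{I\not\supset[j]}F[z+h_I],\qquad Y_j=\mathcal M(h)\prod_{i>j}M_i,$$

where $I\subset[s]$ and $X_0=\mathbb C$. The hypothesis says that $a\in X_0Y_0$.

Suppose $a\in X_{j-1}Y_{j-1}=(X_{j-1}Y_j)M_j$. At $h_j=0$, the coefficients of $a$ and of all elements of $X_{j-1}Y_j$ lie in $X_jY_j\cap M_j$. Lemma 4 gives $a\in X_jY_j$. For $j=s$ this is (3).

The condition just obtained is preserved by field operations, derivatives and translations, as is $(D)$. Substituting $z_s+z_{s+1}$ for $z_s$ shows that $\mathcal Z_s\subset\mathcal Z_{s+1}$. ∎

**Lemma 6.** *Let $F\subset\mathcal M$ be a finitely generated differential field, let $f\in F$, and let $s\ge1$.*

*(i) If $\alpha_0,\dots,\alpha_s$ are distinct reals and $f_{\alpha_0b}\in\prod_{i=1}^sF_{\alpha_ib}$ for all $b\in\mathbb R$, then $f\in\mathcal Z_s$.*

*(ii) If $F_t=F$ for a non-null set of $t$, then $F\subset\mathcal Z_1$. Conversely, every differential subfield of $\mathcal Z_1$ is invariant.*

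*(iii) If $F\subset\mathcal Z_s$ and $\Gamma=\sum_{j=1}^r\mathbb Z\gamma_j\subset\mathbb R$, then $F_\Gamma$ is generated by the $\binom{r+s-1}{s-1}$ fields $F_{k\cdot\gamma}$ with $k\in\mathbb N^r$ and $\sum k_j<s$.*

*Proof.* (i) Lemma 5 and a shift of $z$ give

$$f(z)\in\mathcal M(b)\prod_{i=1}^sF[z+(\alpha_i-\alpha_0)b].$$

Substitute $z=z_0+\dots+z_s$ and $b=-\sum_{i\ge1}z_i/(\alpha_i-\alpha_0)$. This linear map onto $\mathbb R^2$ is surjective, so it induces a field embedding. Now $b$ omits $z_0$, and $z+(\alpha_i-\alpha_0)b$ omits $z_i$. Lemma 2 applies.

(ii) Lemma 5 gives $f(z+t)\in\mathcal M(t)F[z]$, and Lemma 2 applies. The converse is (1) with $s=1$.

(iii) Let $k\in\mathbb N^r$ with $\sum k_j\ge s$. Apply a translate of (1), choosing the $h_i$ among the $\gamma_j$. This expresses $F_{k\cdot\gamma}$ through indices in $\mathbb N^r$ with smaller sum. Induction covers all of $\mathbb N^r$.

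Taking all $h_i=-t$ in (1) gives

$$F\subset F_tF_{2t}\cdots F_{st}.\tag{4}$$

Translates of (4) with $t=\sum\gamma_j$ cover $\mathbb Z^r$, by descending induction on $\min_j k_j$. ∎

*Proof of Lemma 3.* Put $F=\mathbb C\langle\sigma\rangle$. Apply Lemma 4 to (3), expanding at $z=0$. This replaces $\mathcal M(h)$ by $\prod_{I\ne\emptyset}F[h_I]$. Substitute $h_i=z+\eta_i$ and specialize each $\eta_i$ to $0$. We obtain

$$\sigma((s+1)z)\in F[z]\,F[2z]\cdots F[sz].$$

So meromorphy of $\sigma$ on $|z|<\rho$ implies meromorphy on $|z|<\rho(s+1)/s$. Iterating proves the lemma. ∎

### D. Input groups that are not finitely generated

**Lemma 7.** *A finitely generated differential field $F\subset\mathcal Z_s$, $s\ge1$, is strongly normal over $F\cap\mathcal Z_{s-1}$.*

*Proof.* Identify $F$ with $F[z]$, and put

$$\mathcal B=\prod_{\emptyset\ne I\subset[s]}F[z+h_I],\qquad K=\mathcal B\cap\mathcal M(z).$$

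The field $\mathcal B$ is stable under all partial derivatives. The common constants of the $\partial_{h_i}$ in $\mathcal B$ form $K$.

Specializing at $h=0$ shows that $K\subset F$. For $f\in K$, substitute $z=z_0+\dots+z_s$ and $h_i=-z_i$ in the relation $f(z)\in\mathcal B$, and then specialize at $z_0=0$. This gives $f\in\mathcal Z_{s-1}$, by Lemma 2 if $s\ge2$ and directly if $s=1$. It therefore suffices to prove that $F/K$ is strongly normal.

Replacing $(z,h)$ by $(z+h_{[s]},-h)$ in (3) gives $F\subset\mathcal B\,\mathcal M(h)$. Let $J$ be the field of $\partial_z$-constants of $F\mathcal B$. By (F1), $F\mathcal B$ and $\mathcal M(h)$ are linearly disjoint over $J$. Hence

$$F\subset\mathcal BJ.\tag{5}$$

Let $\varphi$ be a differential $K$-embedding of $F$ into an extension $(\Omega,\partial)$ with constants $\Omega_0$. Write $\Omega((h))$ for the field of iterated Laurent series in $h_1,\dots,h_s$, with $\partial$ acting on coefficients. Expansion at $h=0$ embeds $F\mathcal B$ into $F((h))\subset\Omega((h))$ and carries $\partial_z$ to $\partial$.

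Apply (F1) to the derivations $\partial_{h_i}$. It shows that $\mathcal B$ and $\Omega$ are linearly disjoint over $K$. So $\varphi$ extends to an isomorphism $F\mathcal B\to\varphi(F)\mathcal B$ that fixes $\mathcal B$ and commutes with $\partial$. It sends $J$ into $\Omega_0((h))$. By (5),

$$\varphi(F)\subset(F\Omega_0)((h))\cap\Omega=F\Omega_0.$$

This holds for all $\Omega$ and $\varphi$. The isomorphic extension $\varphi(F)/K$ therefore has the same property. Applying it to $\varphi^{-1}$ gives $F\subset\varphi(F)\Omega_0$. ∎

**Lemma 8.** *If $g\in\mathcal Z_s$ and $g'\in\mathcal Z_1$, then $g\in\mathcal Z_1$.*

*Proof.* The field $K=\mathbb C\langle g'\rangle$ is finitely generated and invariant. Put

$$W=\{f\in\mathcal M:f'\in K\},\qquad W_1=W\cap\mathcal Z_1.$$

Both vector spaces contain $K$ and are stable under translations.

*Step 1: $W_1/K$ is finite-dimensional.* Let $e_1,\dots,e_k\in W_1$ be linearly independent modulo $K$, and put $L=K(e_1,\dots,e_k)$. By Lemma 7, both $L$ and $K$ are strongly normal over $\mathbb C$.

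The translations belong to $H=\operatorname{Gal}(L/\mathbb C)$ and have fixed field $\mathbb C$. They are therefore Zariski dense, and $H$ is commutative.

By (F3), the kernel of any non-zero morphism $H\to\mathbb G_a$ has fixed field $\mathbb C(z)$. All these morphisms thus have the same kernel, so $\dim\operatorname{Hom}(H,\mathbb G_a)\le1$.

The maps $\varphi\mapsto\varphi e_i-e_i$ are linearly independent morphisms $\operatorname{Gal}(L/K)\to\mathbb G_a$. By (F4),

$$k\le1+\dim\operatorname{Ext}(\operatorname{Gal}(K/\mathbb C),\mathbb G_a).$$

This bound depends only on $K$.

*Step 2: there is a non-zero $\pi\in\mathbb C[X]$, of degree at most $s$, with $\pi(T_b)g\in K$ for all $b\in\mathbb R$.* Put $\widetilde K=K[z]\,\mathcal M(b)$. This field is stable under $\partial_z$ and $\partial_b$. By Lemma 5, it contains every $K[z+jb]$.

Take all $h_i=b$ in (1) and apply Lemma 5. It follows that $g(z),g(z+b),\dots,g(z+sb)$ are algebraically dependent over $\widetilde K$. By (F2), there is a non-trivial relation

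$$\sum_{j=0}^sc_j(b)\,g(z+jb)\in\widetilde K,\qquad c_j\in\mathcal M(b).$$

Choose one with the fewest non-zero coefficients, and normalize one coefficient to $1$. Differentiating in $b$ gives $\sum c_j'(b)g(z+jb)\in\widetilde K$, with fewer non-zero coefficients. Hence all $c_j$ are constant. Specializing $b$ proves the claim with $\pi=\sum c_jX^j$.

*Step 3: $g\in W_1$.* Let $V\subset W/W_1$ be spanned by the translates of $g$. Then $\pi(T_b)=0$ on $V$ for every $b$.

If $\lambda$ is an eigenvalue of $T_b$, then $\lambda^k$ is an eigenvalue of $T_{kb}$, and hence a root of $\pi$, for all $k\ge1$. So all eigenvalues are roots of unity whose orders divide a fixed integer $l$. Since $T_b=(T_{b/l})^l$, each $T_b$ is unipotent, and $(T_b-1)^s=0$ on $V$.

The operators $\nu_b=\log T_b$ commute, are additive in $b$, and satisfy $\nu_b^s=0$. By polarization, every product of $s$ of them is zero. If $V\ne0$, they therefore annihilate a common non-zero vector.

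That vector is represented by some $e\in W\setminus W_1$ with $e_b-e\in W_1$ for all $b$. The differential field $K(W_1,e)$ is invariant, and it is finitely generated by Step 1. Lemma 6(ii) gives $e\in W_1$, a contradiction. Thus $V=0$. ∎

**Lemma 9 (Rigidity).** *Let $G\subset\mathbb R$ be a countable subgroup that is not finitely generated. Let $f\in\mathcal Z_s$ and $F=\mathbb C\langle f\rangle$. If $F_{bG}$ is finitely generated for every $b\in\mathbb R$, then $f\in\mathcal Z_1$.*

*Proof.* We use induction on $s$; the case $s=1$ is trivial. Let $s\ge2$ and $K=F\cap\mathcal Z_{s-1}$. Every element of $K$ inherits the finite generation hypothesis. By induction, $K=F\cap\mathcal Z_1$, so $K$ is invariant. By Lemma 7, $F/K$ is strongly normal.

Suppose $F\ne K$. By Chevalley's theorem and the structure of linear algebraic groups, $\operatorname{Gal}(F/K)$ has a non-trivial quotient $H$ of one of these types:

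- $\mathbb G_a$;
- a finite group, or a connected simple linear group with trivial centre;
- $\mathbb G_m$, or an abelian variety.

Let $E$ be the corresponding strongly normal extension, with $K\subsetneq E\subset F$. We show that $E\subset\mathcal Z_1$, which is a contradiction. If $H=\mathbb G_a$, this follows from (F3) and Lemma 8.

In the other cases, fix $b\ne0$ and put $L=E_{bG}$. This field is finitely generated, so it is a compositum of finitely many translates of $E$. Since $K$ is invariant, each translate is strongly normal over $K$ with group isomorphic to $H$. Thus $L/K$ is strongly normal. Its group $H_L$ is a closed subgroup of some power $H^k$ and projects onto each factor.

The translations $T_t$, $t\in bG$, preserve $L$ and $K$. By conjugation they act on $H_L$ as automorphisms of the algebraic group. The translation $T_t$ carries $H_E=\operatorname{Gal}(L/E)$ to $\operatorname{Gal}(L/E_t)$. We claim that some non-zero $t\in bG$ stabilizes $H_E$.

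If $H$ is finite, then $H_L$ is finite. If $H$ is connected simple with trivial centre, Goursat's lemma shows that $H_L$ is isomorphic to a power of $H$. In both cases $H_L$ has finitely many normal subgroups. The claim follows because $bG$ is infinite.

If $H$ is $\mathbb G_m$ or an abelian variety, then $H_L$ is diagonalizable or proper, respectively. So $\operatorname{Hom}(H_L,H)$ is a finitely generated abelian group. The group $bG$ is not finitely generated, so by (F5) it cannot act faithfully on $\operatorname{Hom}(H_L,H)$. Some $t\ne0$ therefore fixes the restriction map $H_L\to H$, and hence stabilizes its kernel $H_E$. This proves the claim.

For every $b\ne0$ we have now found $\gamma\in G\setminus\{0\}$ with $E_{b\gamma}=E$. Since $G$ is countable, one $\gamma$ works for a non-null set of $b$. Lemma 6(ii) gives $E\subset\mathcal Z_1$. ∎

*Proof of Theorem 2.* Suppose the pair is compatible. In case 1, $F_{b\,\mathcal U}$ is a compositum of at most $|\mathcal U|$ translates of $F$. In case 2, $b\,\mathcal U$ lies in a coset of a group with $r$ generators, and Lemma 6(iii) applies. In case 3, $F_{b\,\mathcal U}=F$. This proves finite generation and (2).

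Conversely, suppose $F_{b\,\mathcal U}$ is finitely generated for a non-null set of $b$. Then $\sigma$ satisfies $(D)$, which settles the case of finite $\mathcal U$.

If $\mathcal U$ is infinite, choose a countably infinite subset $\mathcal U'$. If $\langle\mathcal U\rangle$ is not finitely generated, choose each new element outside the group generated by the previous ones. Then $\langle\mathcal U'\rangle$ is not finitely generated either.

The set $\mathcal U'$ has countably many finite subsets. So one non-empty finite $\mathcal U_0\subset\mathcal U'$ satisfies $F_{b\,\mathcal U'}=F_{b\,\mathcal U_0}$ for a non-null set of $b$. By Lemma 5, this equality holds for every $b$.

Choose a row $b^0$ that is injective on the countable group $\langle\mathcal U'\rangle$. Put $S=b^0\mathcal U'$ and $S_0=b^0\mathcal U_0$. Then

$$F_{\lambda S}=F_{\lambda S_0}\qquad\text{for all }\lambda\in\mathbb R.\tag{6}$$

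Lemma 6(i), applied to $S_0$ and one further element of $S$, gives $\sigma\in\mathcal Z_s$ with $s=|S_0|$. This settles the case where $\langle\mathcal U\rangle$ is finitely generated.

In the remaining case, $G=\langle S\rangle$ is countable and not finitely generated. Fix $\lambda$ and put $L=F_{\lambda\langle S_0\rangle}$. This field is finitely generated by Lemma 6(iii). For $t\in\lambda S$, translates of (6) give $L_t\subset L$. Then (4), applied to $L$ and shifted by $-t$, gives $L_{-t}\subset L$. Hence $F_{\lambda G}=L$ is finitely generated for every $\lambda$. Lemma 9 gives $\sigma\in\mathcal Z_1$. ∎

### E. Networks

*Proof of Lemma 1.* For a proper realization of dimension $d$, the field $\mathbb R(\upsilon_1,\dots,\upsilon_d)$ is stable under every $D_\alpha$ and contains the $p_k$. It therefore contains $\mathcal Q_{obs}(p)$. So $\mathcal Q_{obs}(p)$ is finitely generated and $\tau\le d$.

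Conversely, choose finitely many generators of $\mathcal Q_{obs}(p)$ in $\mathcal A$. Select a transcendence basis among them, and add a linear combination of the others that is a primitive element. Call the resulting $\tau+1$ generators $\upsilon_i$. Writing $D_\alpha\upsilon_i$ and $p_k$ as fractions in them gives a proper realization. ∎

From now on, put $z_j=(Ax)_j$. For real functions, finite generation and transcendence degree are the same whether we work over $\mathbb R$ or over $\mathbb C$.

*Proof of Theorem 1(a) and Corollary 1.* Let $L\subset\operatorname{Frac}\mathcal A$ be generated by $x_1,\dots,x_n$ and all $\sigma^{(k)}(z_j+b_j\alpha)$. It is stable under every $D_\alpha$, and it contains $\mathcal Q_{obs}(p)$.

If $z_j\in\mathcal A$ is constant, the generators $\sigma^{(k)}(z_j+b_j\alpha)$ are constants. Otherwise the values of $z_j$ contain an interval. The map $g\mapsto g(z_j)$ is then injective on analytic functions, and it extends to their fractions. By Theorem 2, these generators then give a finitely generated extension of $\mathbb R(z_j)$ of transcendence degree at most $\delta-1$.

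Thus $L$ is finitely generated, and

$$\operatorname{trdeg}L\le n+n(\delta-1)=n\delta.$$

This proves Corollary 1. Lemma 1 and Theorem 2 give Theorem 1(a). ∎

**Lemma 10.** *Under the hypotheses of Theorem 1, the reachable set of almost every RNN has non-empty interior.*

*Proof.* There is a $t$ for which $\sigma$ and $\sigma_t$ are linearly independent. Otherwise $\sigma$ would be a multiple of an exponential, and a globally Lipschitz exponential is constant. Choose distinct $\alpha,\beta\in\mathcal U$ and a row $b$ with $b(\beta-\alpha)=t$.

The vector fields $\sigma(z+b\alpha)\partial_z$ and $\sigma(z+b\beta)\partial_z$ are linearly independent. Commuting analytic vector fields on a line are linearly dependent, so the Lie algebra generated by these two has trivial centre. It is therefore not nilpotent. For each $k\ge1$, it contains a non-zero iterated bracket $w_k(z)\partial_z$ of length $k$.

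Take $A=\operatorname{diag}(1,\dots,n)$ and all rows of $B$ equal to $b$. Then $\dot z_j=j\,\sigma(z_j+bu)$. The corresponding brackets of the network vector fields are

$$\sum_{j=1}^nj^k\,w_k(z_j)\,\partial_{z_j},\qquad k=1,\dots,n.$$

Choose $\zeta$ with $w_1(\zeta)\cdots w_n(\zeta)\ne0$. At $z_1=\dots=z_n=\zeta$, their determinant is a non-zero multiple of a Vandermonde determinant.

For a general network, the determinant of the same brackets at $x_0$ is analytic in $(A,B,x_0)$. We have shown that it is not identically zero, so it is non-zero almost everywhere. By Krener's theorem [14], full Lie rank at $x_0$ implies that the set reachable with piecewise constant inputs has non-empty interior. ∎

*Proof of Theorem 1(b).* Discarding a null set, assume that $A$ is invertible, $c_{11}\ne0$, and the reachable set has non-empty interior. Evaluation along trajectories is then injective on analytic functions of $x$. So we may regard $\mathcal Q_{obs}(p)$ as a subfield of $\mathcal M(z_1,\dots,z_n)$.

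Suppose there is a proper realization. By Lemma 1, $\mathcal Q_{obs}(p)$ has finitely many generators. They involve only the $z_j$ and finitely many of the functions $\sigma^{(k)}(z_j+b_j\alpha)$. Hence

$$\mathcal Q_{obs}(p)\subset\widetilde E:=E\,\mathcal M(z_2,\dots,z_n)$$

for some finitely generated field $E\subset\mathcal M(z_1)$.

Fix $\alpha\in\mathcal U$. The function $D_\alpha z_1=\sum_la_{1l}\,\sigma(z_l+b_l\alpha)$ is non-zero, because $\sigma$ is non-constant and $A$ is invertible. The chain rule gives, for $k\ge0$,

$$D_\alpha^{k+1}p_1=c_{11}(D_\alpha z_1)^k\,\sigma^{(k)}(z_1+b_1\alpha)+R_k.$$

Here $R_k$ is a polynomial in the $\sigma^{(i)}(z_1+b_1\alpha)$ with $i<k$, with coefficients in $\mathcal M(z_2,\dots,z_n)$.

The case $k=0$ shows that $\sigma(z_1+b_1\alpha)$, and hence $D_\alpha z_1$, belongs to $\widetilde E$. By induction, so does every $\sigma^{(k)}(z_1+b_1\alpha)$. Specializing $z_2,\dots,z_n$ shows that these functions belong to $E$.

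Thus $F_{b_1\mathcal U}\subset E$ is finitely generated. If the pair is not compatible, Theorem 2 confines $b_1$ to a null set. ∎

*Proof of Theorem 1(c).* Choose a row $b$ attaining $\delta$, and choose $\delta$ algebraically independent functions among $z$ and the $\sigma^{(k)}(z+b\alpha)$. Their independence amounts to the non-vanishing of countably many Wronskians of monomials. These Wronskians are analytic in $(z,b)$. So almost every row attains $\delta$.

For almost every network, therefore, each $b_j$ attains $\delta$, the matrix $A$ is invertible, $C$ has rank $n$, and the reachable set has non-empty interior. Then $\mathcal Q_{obs}(p)$ contains every $x_j$ and $z_j$, and every $D_\alpha x_j=\sigma(z_j+b_j\alpha)$. Applying $D_\alpha$ repeatedly and dividing by $D_\alpha z_j\ne0$ gives all $\sigma^{(k)}(z_j+b_j\alpha)$.

Fields of functions of distinct independent variables $z_j$ are algebraically independent. Hence $\operatorname{trdeg}\mathcal Q_{obs}(p)\ge n\delta$, and Lemma 1 concludes the proof. ∎

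*Proof of the last claim in Example 3.* Both $\Phi$ and $z\Phi$ are differentially algebraic. Since $\mathcal Z_s$ is a field containing $z$, it suffices to show that $\Phi\notin\mathcal Z_s$.

Put $X=e^{-z^2/2}$, $Y=e^{-z}$ and $K=\mathbb C(z,X,Y)$. The derivative $\Phi'(z+j)$ is a non-zero multiple of $XY^j$. If $\Phi\in\mathcal Z_s$, then (1) with all $h_i=1$, together with (F2), gives $w\in K$ such that

$$w'=\sum_{j=0}^sc_jXY^j,$$

with some constant $c_j\ne0$.

The functions $X,Y$ are algebraically independent over $\mathbb C(z)$, so we can expand $w$ in $\mathbb C(z)((Y))((X))$. The derivation acts term by term. The coefficient $R\in\mathbb C(z)$ of $XY^j$ therefore satisfies

$$R'-(z+j)R=c_j.$$

Comparing pole orders shows that $R$ is a polynomial. Comparing degrees then gives a contradiction. ∎
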